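# A Gap in the Generalized Spectrum Forces Periodicity on the Line and in Polyhedral Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auto-distance covariances of a stationary time series in a metric space are the Fourier coefficients of its generalized spectral measure. We ask when this measure can vanish on an interval of frequencies. Suppose the series is strictly stationary, has a finite first moment, and takes values in the real line or in a finite-dimensional space with a polyhedral norm. We show that such a gap forces almost every sample path to be periodic. No mixing, ergodicity or discreteness is assumed. The conclusion fails in the Euclidean plane. It also fails for distributions on $[0,1]$ with the 1-Wasserstein metric, where a non-degenerate series can have a generalized spectral density supported in an arbitrarily short interval.

## 1 Introduction

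Distance covariance measures dependence through pairwise distances alone (Székely et al., 2007; Lyons, 2013), so it applies to series of distributions or networks as well as to series of numbers. Its lagged version, the auto-distance covariance (ADCV), was introduced by Zhou (2012) and studied further by Fokianos and Pitsillou (2017) and Davis et al. (2018). Jiang, Gao and Shao (2024) defined the ADCV in metric spaces and called its Fourier transform the *generalized spectral density*. They test serial independence by checking whether this density is flat.

We consider the opposite extreme: can the generalized spectrum omit a whole band of frequencies? The ordinary spectrum does so easily. An ideal band-pass filter removes any chosen band, and a sinusoid with random phase occupies only two frequencies. Related work on spectra and lag profiles of nonlinear dependence concerns estimation, testing and long memory (Hong, 1999; van Hecke et al., 2018; Li et al., 2026; Seo et al., 2026). We have not found this question there.

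The closest earlier results concern the ordinary spectrum of a process with discrete values. Szegő (1922) proved that a power series with finitely many distinct coefficients extends analytically across an arc of the unit circle only if its coefficients are eventually periodic. Borichev, Sodin and Weiss (2018) showed that a finitely valued stationary process with a spectral gap is periodic, and gave extensions to some infinite discrete sets of values. The two examples above show that no such result holds for general real-valued processes.

We prove that for the generalized spectrum the restriction on the values can be dropped. A real-valued stationary series with a finite mean and a gap in its generalized spectrum has periodic paths. The same holds for every polyhedral norm, which covers histograms on a fixed finite grid under the 1-Wasserstein or Kolmogorov–Smirnov metric. The proof uses the fact that the *derivative* of such a distance in a given direction takes finitely many values. Its main step builds, from two nearby sample paths, a stationary field of directions in which the gap condition can be differentiated. The law of the series need not have any smoothness.

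We use the following notation. Frequencies lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$, and an *arc* is a nonempty open interval properly contained in $\mathbb T$. The shift on two-sided sequences is $(Tx)_t=x_{t+1}$. The space $\ell^2(\mathbb Z)$ is complex, with norm $\|\cdot\|_2$ and unit vectors $\mathbf 1_t$.

Section 2 gives the definitions and Section 3 the main results. Section 4 contains examples that mark their limits, and Section 5 concludes. Lemmas and proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 The generalized spectral measure

Let $X=\{X_t\}_{t\in\mathbb Z}$ be strictly stationary in a separable metric space $(\Omega,d)$, and let its marginal law $\nu$ have a finite first moment. Put
$$
d^{(1)}(z)=\int d(z,y)\,\nu(dy),\qquad
d_\nu(z,z')=d(z,z')-d^{(1)}(z)-d^{(1)}(z')+\int d^{(1)}d\nu .
$$
The triangle inequality and direct substitution give, respectively,
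$$
|d_\nu(z,z')|\le 2\min\{d^{(1)}(z),d^{(1)}(z')\},\tag{1}
$$
$$
d(z,z')=d_\nu(z,z')-\tfrac12d_\nu(z,z)-\tfrac12d_\nu(z',z').\tag{2}
$$
Let $X'$ be an independent copy of $X$ and set $\xi_t=d_\nu(X_t,X'_t)$. This process is stationary and centered. It is square integrable because $\xi_0^2\le4d^{(1)}(X_0)d^{(1)}(X_0')$.

**Definition 2.1.** The ADCV is $V(k)=\mathbb E[\xi_0\xi_k]$. The *generalized spectral measure* is the finite measure $F$ on $\mathbb T$ with $V(k)=\int e^{ik\zeta}F(d\zeta)$. It has a *gap* if $F(I)=0$ for some arc $I$.

The measure exists by Herglotz's theorem. If $V$ is absolutely summable, then $F$ has density $f(\zeta)=(2\pi)^{-1}\sum_kV(k)e^{-ik\zeta}$, the generalized spectral density of Jiang et al. (2024). By (2) and continuity, $V(0)>0$ unless $\nu$ is a point mass.

### 2.2 Polyhedral norms

**Definition 2.2.** A norm on $\mathbb R^q$ is *polyhedral* if $\|z\|=\max_{a\in\mathcal A}\langle a,z\rangle$ for a finite set $\mathcal A=-\mathcal A$.

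The absolute value on $\mathbb R$ is polyhedral, as are the $\ell_1$ and $\ell_\infty$ norms. If distributions on a fixed finite grid are represented by their distribution functions, the 1-Wasserstein metric is a weighted $\ell_1$ distance and the Kolmogorov–Smirnov metric is an $\ell_\infty$ distance. Weighted networks on a fixed finite vertex set, compared in the entrywise $\ell_1$ norm, are another example.

## 3 Spectral gaps and periodicity

**Assumption 3.1.** The series $X$ is strictly stationary with values in $\mathbb R^q$, the metric comes from a polyhedral norm, and $\mathbb E\|X_0\|<\infty$.

### 3.1 Series with a gap

**Theorem 3.1.** *Under Assumption 3.1, if $F$ has a gap, then almost every sample path of $X$ is periodic.*

The period is allowed to depend on the path. The metric need not be of negative type.

**Corollary 3.1.** *Let Assumption 3.1 hold.*

*(i) If $\limsup_{k\to\infty}V(k)<V(0)$, then $F$ gives positive mass to every arc. In particular, if $V$ is absolutely summable and $\nu$ is not a point mass, then $f$ does not vanish on any interval.*

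*(ii) If $X$ is ergodic, then either $F$ has support $\mathbb T$, or $X$ has a deterministic period $\tau$ and $F$ is carried by the multiples of $2\pi/\tau$.*

For example, a band-limited Gaussian series with a nonzero spectral density has generalized spectral mass in every band. So does $g(\Theta+t\alpha)$, for $\Theta$ uniform on $\mathbb T$, $\alpha/\pi$ irrational, and any integrable real $g$ that is not almost everywhere constant.

**Remark 3.1.** Two cases are accessible by classical arguments. A gap makes $\xi$ linearly predictable from its remote past, so a strongly mixing series with a gap is degenerate. If $\nu$ has finite support, then $\xi$ is finitely valued and the theorem of Borichev et al. (2018) applies to it. Neither argument covers deterministic series with a continuum of values, which are the series whose ordinary spectra can have gaps without periodicity.

**Remark 3.2.** On the line, the proof runs as follows. For nearby paths $x,x'$ and a third path $y$, the sequence $|x'_t-y_t|-|x_t-y_t|$ inherits the gap. At most times it equals $(x'_t-x_t)\operatorname{sgn}(x_t-y_t)$, a fixed weight times a sequence of signs.

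The weight may be exponentially small at most times, so normalizing it need not give a nonzero stationary limit. Lemma A.4 replaces it by a space of weights whose dimension is proportional to the length of the time window. That proportion survives the limit. A prediction argument then leaves only finitely many sign sequences, as $y$ varies, on a set of times of positive density. This forces $x_t$ to be an atom of the marginal law at many of those times, and nearby typical paths rarely differ at an atom.

### 3.2 A uniform lower bound

The next result is informative for mixing series too.

**Theorem 3.2.** *Fix a polyhedral norm and numbers $\ell,\delta>0$. There is $c>0$ such that $F(I)\ge c$ for every arc $I$ of length $\ell$ and every strictly stationary series satisfying*
$$
\mathbb E\|X_0\|^2\le1,\qquad V(k)\le V(0)-\delta\quad\text{for all }k\ge1 .
$$

The ordinary spectrum has no such floor. Finite Gaussian moving averages with unit variance, and with autocorrelations bounded away from one, can put arbitrarily little mass on a fixed short arc. Our constant $c$ comes from a compactness argument and is not explicit.

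## 4 Examples

The interval in Corollary 3.1(i) cannot be replaced by a point.

**Proposition 4.1.** *There is an irreducible aperiodic stationary Markov chain on $\{-1,0,1\}\subset\mathbb R$ with $f(\pi)=0$.*

Theorem 3.1 does not extend to all norms on $\mathbb R^q$.

**Proposition 4.2.** *There is a bounded ergodic stationary series in the Euclidean plane that has no periodic paths and for which $F$ is a nonzero point mass at $0$.*

Nor does it extend to distributions without a finite grid, or to all spaces of strong negative type, the class used by Jiang et al. (2024). Strong negative type means that $\iint d\,d(\nu_1-\nu_2)^{\otimes2}<0$ for distinct probability measures $\nu_1,\nu_2$ with finite first moments.

**Proposition 4.3.** *Let $0<b<\pi$. In each of the following spaces there is a stationary series, a time-invariant function of an i.i.d. sequence, for which $V$ is absolutely summable and $f$ is nonzero and supported in $[-b,b]$:*

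*(i) the distributions on $[0,1]$ with the 1-Wasserstein metric;*

*(ii) a suitable compact metric space of strong negative type.*

## 5 Conclusion

For integrable stationary series on the line or in a polyhedral normed space, only periodicity can remove a band of frequencies from the generalized spectrum. Two questions remain open here. We do not know whether the periods in Theorem 3.1 are bounded in terms of the gap and the norm. We also do not know whether a non-degenerate series in Euclidean $\mathbb R^q$, $q\ge2$, can have a generalized spectral *density* that vanishes on an interval. The example in Proposition 4.2 has no density.

## Appendix A: Auxiliary Lemmas

For a scalar sequence $u$, put $[u]_t=\sum_j|u_{t+j}|(1+|j|)^{-2}$. For a vector sequence, use norms in place of absolute values. For a smooth function $\chi(\zeta)=\sum_j\chi_je^{-ij\zeta}$ on $\mathbb T$, write $(\chi*u)_t=\sum_j\chi_ju_{t-j}$. Then
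$$
|(\chi*u)_t|\le4\|\chi\|_{C^2}[u]_t,\qquad [u]_t\le(1+|t|)^2[u]_0.\tag{3}
$$
We say that $u$ *avoids* an arc $I$ if $[u]_0<\infty$ and $\chi*u=0$ for every smooth $\chi$ with compact support in $I$.

Let $\mathcal S$ be the separable Banach space of $\mathbb R^q$-valued paths with $[x]_0<\infty$. The shift is a homeomorphism of $\mathcal S$. Under Assumption 3.1, $X\in\mathcal S$ almost surely, and we let $\mathcal X\subset\mathcal S$ be the support of its law.

**Lemma A.1.** *If $F(I)=0$, then $(\|x_t-y_t\|)_t$ avoids $I$ for all $x,y\in\mathcal X$.*

*Proof.* For $\chi$ supported in $I$ we have $\mathbb E|(\chi*\xi)_t|^2=\int|\chi|^2dF=0$. The function $(x,y)\mapsto\sum_j\chi_jd_\nu(x_{t-j},y_{t-j})$ is continuous on $\mathcal S^2$, since $d_\nu$ is Lipschitz. It vanishes almost surely, hence on all of $\mathcal X^2$, including the diagonal. Now use (2). ∎

The next lemma combines two classical devices. Polynomials that are small off an arc come from the proof of Szegő's theorem. Removing coefficients by a multiplier in the index is familiar from proofs of Fabry's gap theorem.

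**Lemma A.2.** *For every arc $U$ there are $\theta\in(0,1)$ and $C\ge1$ with the following property. If $N\ge1$, $S\subset\{1,\dots,N\}$ and $|S|\le\theta N$, then there is $r(\zeta)=\sum_{j=0}^Nr_je^{-ij\zeta}$ with $r_0=1$, $r_j=0$ for $j\in S$, and*
$$
\sum_j|r_j|\le e^{CN},\qquad |r|+|r'|+|r''|\le Ce^{-\theta N}\quad\text{on }\mathbb T\setminus U .
$$

*Proof.* The compact set $\Gamma=\{e^{-i\zeta}:\zeta\notin U\}$ has connected complement in $\mathbb C$. By Runge's theorem, $1/z$ is a uniform limit of polynomials on $\Gamma$. Hence some polynomial $p$, of degree $L\ge1$, has $p(0)=1$ and $|p|\le e^{-1}$ on the $\rho$-neighborhood of $\Gamma$ for some $\rho\in(0,1]$. Put $m=|S|$ and
$$
R(z)=\prod_{s\in S}\Big(1-\frac zs\frac{d}{dz}\Big)\,p(z)^{\lfloor N/L\rfloor},\qquad r(\zeta)=R(e^{-i\zeta}).
$$
The differential operator multiplies the coefficient of $z^j$ by $\prod_{s\in S}(1-j/s)$. This factor equals $1$ at $j=0$, vanishes on $S$, and has modulus at most $N^m/m!\le e^N$ for $0\le j\le N$. The claims about the coefficients follow.

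Apply Cauchy's estimate once for each $s\in S$, shrinking the neighborhood by $\rho/(2m)$ each time. The supremum grows by a factor of at most
$$
\prod_{s\in S}\Big(1+\frac{4m}{\rho s}\Big)\le\frac{(5m/\rho)^m}{m!}\le(5e/\rho)^m .
$$
Thus $|R|\le(5e/\rho)^{\theta N}e^{1-N/L}\le e^{1-\theta N}$ on the $\rho/2$-neighborhood of $\Gamma$, if $\theta$ is small enough. A further application of Cauchy's estimate bounds the derivatives. ∎

**Lemma A.3.** *For every arc $I$ there are $\theta\in(0,1)$ and $C\ge1$ such that the following holds. If $u$ avoids $I$, $S\subset\{1,\dots,N\}$ and $|S|\le\theta N$, then for every $t$,*
$$
|u_t|\le e^{CN}\max_{1\le j\le N,\ j\notin S}|u_{t-j}|+Ce^{-\theta N}[u]_t .
$$

*Proof.* Choose a smooth $\psi$ supported in $I$ and equal to $1$ on an arc $U$, and take $r$ from Lemma A.2. Since $r\psi$ is supported in $I$, we have $r*u=\{r(1-\psi)\}*u$. The $C^2$ norm of $r(1-\psi)$ is $O(e^{-\theta N})$. Apply (3) and isolate the term $r_0u_t$. ∎

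The following lemma is the main step. Its constant $\eta$ does not depend on how unevenly the size of $u$ is distributed.

**Lemma A.4.** *Let $\chi$ be smooth, with $0\le\chi\le1$ and compact support in an arc $I$. There are $\eta>0$ and $N_0$ such that the following holds for $N\ge N_0$. Suppose $u$ avoids $I$, $|u_0|\ge1/N$ and $[u]_0\le N^3$. Then there is a space $W$ of sequences supported in $\{t:-N<t<0,\ u_t\ne0\}$, with $\dim W\ge\eta N$, such that*
$$
\|\chi*(w\sigma)\|_2\le e^{-\eta N}\|w\|_2\tag{4}
$$
*for all $w\in W$ and all sequences $\sigma$ for which $\sup_t|\sigma_t|\le1$ and $u\sigma$ avoids $I$. The same holds with $0<t<N$ in place of $-N<t<0$.*

*Proof.* Choose an arc $U$ around $0$ and a smooth $\psi$ supported in $I$ with $\psi=1$ on $\operatorname{supp}\chi+U$. Let $\theta_1$ be the constant of Lemma A.2 for $U$, and let $\theta,C$ be those of Lemma A.3 for $I$. Put $M=\lfloor N/2\rfloor$ and $n=\lfloor\beta N\rfloor$. Fix $\beta>0$ so small that $2Cn\le\theta_1M/2$ for large $N$. Then also $n\le\theta_1M$ and $n+M<N$.

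Let $\Lambda=\{t:-n\le t\le-1,\ |u_t|>e^{-2Cn}\}$. If $|\Lambda|\le\theta n$, Lemma A.3 gives
$$
1/N\le e^{-Cn}+Ce^{-\theta n}N^3,
$$
which is false for large $N$. Hence $|\Lambda|>\theta n$.

For $t\in\Lambda$, take $r=r^t$ of degree at most $M$ from Lemma A.2, with $S=\{t-t':t'\in\Lambda,\ t'<t\}$. Define
$$
w^t_{t-j}=r_j\,u_{t-j}/u_t\quad(0\le j\le M),
$$
and let $w^t$ be zero elsewhere. It has the required support and agrees with $\mathbf 1_t$ on $\Lambda$. So the span $W$ of these sequences has dimension $|\Lambda|$, and
$$
\Big\|\sum_{t\in\Lambda}\alpha_tw^t\Big\|_2^2\ge\sum_{t\in\Lambda}|\alpha_t|^2.\tag{5}
$$

Let $h=u\sigma$ and $r_\zeta=r(\cdot-\zeta)$. The Fourier transform of $w^t\sigma$ is
$$
\sum_sw^t_s\sigma_se^{-is\zeta}=u_t^{-1}e^{-it\zeta}(r_\zeta*h)_t=u_t^{-1}e^{-it\zeta}\big(\{r_\zeta(1-\psi)\}*h\big)_t ,
$$
because $h$ avoids $I$. Uniformly in $\zeta\in\operatorname{supp}\chi$, the $C^2$ norm of $r_\zeta(1-\psi)$ is $O(e^{-\theta_1M})$. Also $[h]_t\le N^5$ and $|u_t|^{-1}\le e^{\theta_1M/2}$. By (3) and Parseval's identity,
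$$
\|\chi*(w^t\sigma)\|_2=O(N^5e^{-\theta_1M/2}).
$$
Together with (5) and the Cauchy–Schwarz inequality, this gives (4) for small $\eta$. For the last assertion, reverse time and replace $I,\chi$ by their reflections. ∎

The last lemma is geometric. For $z\in\mathbb R^q$, let $\mathcal A(z)=\{a\in\mathcal A:\langle a,z\rangle=\|z\|\}$. For a nonempty proper subset $\mathcal B\subset\mathcal A$ and a probability measure $\mu$ on $\mathbb R^q$, define
$$
C_{\mathcal B}=\{z:\mathcal A(z)\cap\mathcal B\ne\emptyset\},\qquad
U_{\mathcal B}=\Big\{v:\min_{a\in\mathcal B}\langle a,v\rangle>\max_{a\in\mathcal A\setminus\mathcal B}\langle a,v\rangle\Big\},\qquad
G_{\mathcal B}(z)=\mu(z-C_{\mathcal B}).
$$
Here $C_{\mathcal B}$ is a closed cone containing $0$, and $U_{\mathcal B}$ is an open cone. On the line, $G_{\{1\}}$ is the distribution function of $\mu$. Call $c$ an *atom of* $G_{\mathcal B}$ if $\mu\{G_{\mathcal B}=c\}>0$.

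**Lemma A.5.** *There is a countable family $\mathcal K_{\mathcal B}$ of compact sets such that:*

*(i) $(K-K)\cap U_{\mathcal B}=\emptyset$ for each $K\in\mathcal K_{\mathcal B}$;*

*(ii) $\mu$-almost every $z$ for which $G_{\mathcal B}(z)$ is an atom of $G_{\mathcal B}$ lies in a member of $\mathcal K_{\mathcal B}$.*

*Proof.* We drop the subscript $\mathcal B$. If $a\in\mathcal A(z)\cap\mathcal B$ and $v\in U$, then $\langle a,z+v\rangle>\langle a',z+v\rangle$ for all $a'\notin\mathcal B$. Hence $C+U\subset C$, and in particular $U\subset C$. Also $-v\notin C$ for $v\in U$, since otherwise an element of $\mathcal B$ would minimize $\langle a,v\rangle$ over $\mathcal A$.

Write $\Sigma=\operatorname{supp}\mu$, and let $B(z,r)$ denote an open ball. Consider the closed sets
$$
Z_m=\{z\in\Sigma:\Sigma\cap B(z,1/m)\subset z-C\}.
$$
If $z,z'\in Z_m$ and $\|z-z'\|<1/m$, then $z-z'\in C$, so $z'-z\notin U$. Thus each $Z_m$ is a countable union of Borel sets satisfying (i).

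Now suppose $z,z'\in\Sigma$, $G(z)=G(z')$ and $z'-z\in U$. The set $z'-C$ contains $z-C$. Since $U$ is open, it also contains some $B(z,1/m)$. Equality of the two measures makes the open set $B(z,1/m)\setminus(z-C)$ null, so $z\in Z_m$. Therefore $\{z\in\Sigma:G(z)=c\}\setminus\bigcup_mZ_m$ satisfies (i) for every $c$.

There are only countably many atoms $c$. We have therefore found countably many Borel sets satisfying (i) and (ii). Inner regularity lets us replace them by countably many compact subsets. ∎

## Appendix B: Technical Proofs

**Proof of Theorem 3.1**

*(i) Reduction.* Let $F(I)=0$. Almost every ergodic component of the law of $X$ is carried by $\mathcal X$. An ergodic invariant probability measure with an atom is carried by one periodic orbit. It therefore suffices to show that no non-atomic ergodic invariant probability measure $P$ has $P(\mathcal X)=1$.

Suppose $P$ is such a measure, and apply Lemma A.5 to its marginal $\mu$. Fix $\chi$ as in Lemma A.4, with $\chi=1$ on an arc $I'$.

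*(ii) An operator built from derivatives.* The one-sided derivative of the norm at $z$ in direction $v$ is
$$
\partial(z;v)=\max_{a\in\mathcal A(z)}\langle a,v\rangle .
$$
It is continuous in $v$, and $|\partial(z;v)|\le\|v\|$. Let $\rho(z)\in(0,\infty]$ be half the minimum of $\|z\|-\langle a,z\rangle$ over $a\in\mathcal A\setminus\mathcal A(z)$. Then
$$
\|z+v\|-\|z\|=\partial(z;v)\quad\text{if }\|v\|\le\rho(z).\tag{6}
$$

Let $\mathcal V$ be the space of sequences $v=(v_t)$ with $\|v_t\|\in\{0,1\}$. It is compact in the product topology. For $x,y\in\mathcal S$ and $v\in\mathcal V$, put $s_t(y)=\partial(x_t-y_t;v_t)$. Define an operator $H=H(x,v)$ on $\ell^2(\mathbb Z)$ by
$$
\langle w,Hw\rangle=\int\|\chi*(w\,s(y))\|_2^2\,P(dy).
$$
Then $0\le H\le1$, and $H$ is strongly continuous in $v$ by dominated convergence. For $j\ge1$ let
$$
\Phi_j(x,v)=\|v_0\|\,\langle\mathbf 1_0,(1-H)^j\mathbf 1_0\rangle\in[0,1].
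$$
This function is Borel in $x$ and continuous in $v$. Since $P$ is invariant,
$$
\Phi_j(T^tx,T^tv)=\|v_t\|\,\langle\mathbf 1_t,(1-H(x,v))^j\mathbf 1_t\rangle .
$$
We shall detect $\ker H$ through traces per unit time, as in the approximation of von Neumann dimensions by finite windows (Dodziuk and Mathai, 1998).

*(iii) Two nearby paths.* The map $\Psi(x)=(x,\Phi_1(x,\cdot),\Phi_2(x,\cdot),\dots)$ is Borel from $\mathcal S$ to the Polish space $\mathcal S\times C(\mathcal V)^{\mathbb N}$. Put
$$
\varphi_m(z)=\mu\{y:\rho(z-y)<1/m\},
$$
so that $\int\varphi_md\mu\to0$. Write $K_m$ for the open $1/m$-neighborhood of a compact set $K$.

By the theorems of Birkhoff and Egorov, there is $\mathcal X_0\subset\mathcal X$ with $P(\mathcal X_0)>0$ on which the following hold for both forward and backward time averages.

- (a) The empirical measures of $\Psi(T^tx)$ converge weakly to $P\circ\Psi^{-1}$.
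- (b) For each function $\varphi$ among the $\varphi_m$ and the indicators of $K_m\setminus K$, with $K\in\bigcup_{\mathcal B}\mathcal K_{\mathcal B}$, the averages of $\varphi(x_t)$ converge to $\int\varphi\,d\mu$ uniformly in $x\in\mathcal X_0$.

Taking differences of partial sums gives the same limits for averages over any $N-1$ consecutive times in $[-N,N]$, as $N\to\infty$.

The set $\mathcal X_0$ is uncountable, so it contains a point $x$ and points $x^n\ne x$ with $x^n\to x$ in $\mathcal S$. Define
$$
u^n_t=\|x^n_t-x_t\|,\qquad v^n_t=\frac{x^n_t-x_t}{u^n_t},\qquad
\sigma^n_t(y)=\frac{\|x^n_t-y_t\|-\|x_t-y_t\|}{u^n_t},
$$
with both quotients set to zero when $u^n_t=0$. Then $|\sigma_t^n(y)|\le1$. By Lemma A.1, $u^n$ and $u^n\sigma^n(y)$ avoid $I$ for every $y\in\mathcal X$.

Let $N_n$ be the least $N\ge1$ with $\max_{|t|\le N}u^n_t\ge1/N$, and let $t_n$ attain this maximum. Then $N_n$ is finite because $u^n\ne0$, and $N_n\to\infty$ because $u^n\to0$ pointwise. Let $J_n$ be the set of integers in $(t_n-N_n,t_n)$ if $t_n\ge0$, and in $(t_n,t_n+N_n)$ otherwise. For large $n$, the minimality of $N_n$ and (3) give
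$$
J_n\subset(-N_n,N_n),\qquad \max_{t\in J_n}u^n_t<\frac1{N_n-1},\qquad [u^n]_{t_n}\le N_n^3.\tag{7}
$$
Lemma A.4, applied with origin $t_n$, gives a space $W_n$ of dimension at least $\eta N_n$, supported in $\{t\in J_n:v^n_t\ne0\}$.

*(iv) A stationary limit.* Write $s^n$ and $H_n$ for $s$ and $H$ at $(x,v^n)$, and let $(w^i)$ be an orthonormal basis of $W_n$. By (6) and (7), for fixed $m$ and large $n$,
$$
\int|s^n_t(y)-\sigma^n_t(y)|^2P(dy)\le4\varphi_m(x_t),\qquad t\in J_n .
$$
Using (4) and $\sum_i|w^i_t|^2\le1$, we obtain
$$
\sum_i\langle w^i,H_nw^i\rangle\le2N_ne^{-2\eta N_n}+8\sum_{t\in J_n}\varphi_m(x_t).
$$
Since $m$ is arbitrary, (b) shows that the left side is $o(N_n)$. The operator $(1-H_n)^j$ is positive and dominates $1-jH_n$. Hence, for fixed $j$,
$$
\sum_{t\in J_n}\Phi_j(T^tx,T^tv^n)\ge\sum_i\langle w^i,(1-H_n)^jw^i\rangle\ge\eta N_n-o(N_n).\tag{8}
$$

The empirical measures of $(\Psi(T^tx),T^tv^n)$ over $t\in J_n$ are tight, by (a) and the compactness of $\mathcal V$. Take a convergent subsequence. The first marginal of the limit is $P\circ\Psi^{-1}$, so the limit is the law of $(\Psi(Z),v)$ for a random pair $(Z,v)$ with $Z\sim P$. This pair is stationary because $|J_n|\to\infty$.

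Evaluation is continuous on $C(\mathcal V)\times\mathcal V$, so (8) gives $\mathbb E\Phi_j(Z,v)\ge\eta$ for all $j$. Let $\Pi$ be the orthogonal projection onto $\ker H(Z,v)$, and put $p_t=\langle\mathbf 1_t,\Pi\mathbf 1_t\rangle$. Since $(1-H)^j$ decreases to $\Pi$,
$$
\mathbb E\big[\|v_0\|\,p_0\big]\ge\eta.\tag{9}
$$

We also claim that
$$
\mathbb P(Z_0\in K,\ v_0\in U_{\mathcal B})=0\quad\text{for all }\mathcal B\text{ and }K\in\mathcal K_{\mathcal B}.\tag{10}
$$
Fix $m$ and let $n$ be large. Suppose $t\in J_n$, $x_t\in K_m$ and $v^n_t\in U_{\mathcal B}$. If $x_t\in K$, then $x^n_t\in K_m\setminus K$, by (7) and Lemma A.5(i). So at least one of $x_t,x^n_t$ lies in $K_m\setminus K$. By the uniformity in (b), such times make up a fraction at most $2\mu(K_m\setminus K)+o(1)$ of $J_n$. The set $K_m\times U_{\mathcal B}$ is open, so the portmanteau theorem bounds the probability in (10) by $2\mu(K_m\setminus K)$. Letting $m\to\infty$ proves the claim.

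*(v) Finitely many sequences of derivatives.* For a nonzero vector $z$, let $\gamma(z)>0$ be the least nonzero value of $|\langle a-a',z\rangle|$ over $a,a'\in\mathcal A$. Put $\gamma(0)=0$. The process $\kappa_t=p_t\gamma(v_t)$ is stationary, and $\mathbb P(\kappa_0>0)>0$ by (9).

By Birkhoff's theorem, the ergodicity of $Z$, Lemma A.5(ii) and (10), we can fix a realization of $(Z,v)$ with the following properties.

- (c) The set $\{t\ge1:\kappa_t>0\}$ has positive density, and the density of $\{t\ge1:0<\kappa_t<1/m\}$ exists and tends to zero as $m\to\infty$.
- (d) For each $\mathcal B$, the empirical measures of $G_{\mathcal B}(Z_t)$, $t\ge1$, converge weakly to $\mu\circ G_{\mathcal B}^{-1}$.
- (e) There are no $t$ and $\mathcal B$ for which $v_t\in U_{\mathcal B}$ and $G_{\mathcal B}(Z_t)$ is an atom of $G_{\mathcal B}$.

From now on, $s_t(y)=\partial(Z_t-y_t;v_t)$. Let $\theta,C$ be the constants of Lemma A.3 for $I'$. By (c), we can choose $\varepsilon>0$ and then $t_0$ so that $E=\{t\ge1:\kappa_t\ge\varepsilon\}$ has positive density and, for all $t>t_0$,
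$$
\#\{1\le\tau<t:0<\kappa_\tau<\varepsilon\}\le\theta(t-1),\qquad 5Ce^{-\theta(t-1)}<\varepsilon.\tag{11}
$$

The vector $g^t=\Pi\mathbf 1_t$ has norm at most one. It satisfies $g^t_t=p_t$, and $g^t_\tau=0$ whenever $p_\tau=0$. Since $g^t\in\ker H$ and $\chi=1$ on $I'$, there is a set $\mathcal Y$ with $P(\mathcal Y)=1$ such that $g^ts(y)$ avoids $I'$ for all $t$ and all $y\in\mathcal Y$.

Let $y,y'\in\mathcal Y$ satisfy $s_\tau(y)=s_\tau(y')$ for $1\le\tau\le t_0$. We show by induction that $s_t(y)=s_t(y')$ for every $t\in E$. Take $t\in E$ with $t>t_0$, assume equality at the earlier elements of $E$, and put
$$
h=g^t\,\{s(y)-s(y')\}.
$$
This sequence avoids $I'$ and is bounded by $2$, so $[h]_t\le5$. It vanishes wherever $\kappa_\tau=0$, because there either $p_\tau=0$ or $v_\tau=0$. It also vanishes at the earlier elements of $E$. Lemma A.3 with $N=t-1$, together with (11), gives $|h_t|<\varepsilon$. On the other hand, $s_t(y)\ne s_t(y')$ would give $|h_t|\ge p_t\gamma(v_t)\ge\varepsilon$. This completes the induction.

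*(vi) The contradiction.* The vector $(s_1(y),\dots,s_{t_0}(y))$ takes at most $|\mathcal A|^{t_0}$ values. By step (v), all the events $\{y\in\mathcal Y:s_t(y)=1\}$, $t\in E$, belong to one finite algebra. Their probabilities therefore take finitely many values. For $t\in E$ we have $\|v_t\|=1$, so $\mathcal A(v_t)$ is a proper subset of $\mathcal A$ and
$$
P\{y:s_t(y)=1\}=\mu\{z:\mathcal A(Z_t-z)\cap\mathcal A(v_t)\ne\emptyset\}=G_{\mathcal A(v_t)}(Z_t).
$$
Hence there are $\mathcal B$ and $c$ such that $\mathcal A(v_t)=\mathcal B$ and $G_{\mathcal B}(Z_t)=c$ on a set of times of positive upper density. By (d) and the portmanteau theorem, $c$ is an atom of $G_{\mathcal B}$. But $\mathcal A(v_t)=\mathcal B$ implies $v_t\in U_{\mathcal B}$, which contradicts (e). ∎

**Proof of Corollary 3.1**

Suppose $F$ has a gap. By Theorem 3.1, almost surely $\xi_{k!}=\xi_0$ for all large $k$. These variables have the same square integrable law, so $\xi_{k!}\to\xi_0$ in $L^2$ and $V(k!)\to V(0)$. This proves (i).

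For (ii), the minimal period is a shift-invariant random variable, hence equal to a constant $\tau$. Then $\int|e^{i\tau\zeta}-1|^2F(d\zeta)=\mathbb E(\xi_\tau-\xi_0)^2=0$. ∎

**Proof of Theorem 3.2**

Suppose that series $X^n$ satisfy the hypotheses and that $F_n(I_n)\to0$ for arcs $I_n$ of length $\ell$. Along a subsequence, all $I_n$ contain a fixed arc $I$, and $X^n$ converges in law in $(\mathbb R^q)^{\mathbb Z}$ to a stationary series $X$ with $\mathbb E\|X_0\|^2\le1$.

The functions $d^{(1)}_n$ are 1-Lipschitz. By uniform integrability they converge locally uniformly to $d^{(1)}$, and their means converge as well. Hence $(\xi^n_0,\xi^n_k)$ converges in law to $(\xi_0,\xi_k)$. By (1),
$$
\mathbb E(\xi^n_0)^4\le16\big\{\mathbb E\,d_n^{(1)}(X^n_0)^2\big\}^2\le256 .
$$
Therefore $V_n(k)\to V(k)$ for every $k$, and $F_n\to F$ weakly. It follows that $F(I)=0$ and $V(k)\le V(0)-\delta$ for all $k\ge1$. This contradicts Corollary 3.1(i). ∎

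**Proof of Propositions 4.1–4.3**

Suppose $X$ is a time-invariant function of a bounded real stationary series $Y$, and
$$
d(X_t,X'_t)=\sum_kw_k|Y_{t+k}-Y'_{t+k}|
$$
with summable $w_k\ge0$. Double centering is linear, so $\xi^X_t=\sum_kw_k\xi^Y_{t+k}$. If $V_Y$ is absolutely summable, then so is $V_X$, and
$$
f_X(\zeta)=\Big|\sum_kw_ke^{ik\zeta}\Big|^2f_Y(\zeta).\tag{12}
$$

For Proposition 4.1, let $Y$ be the stationary chain on $\{0,1\}$ that always moves from $1$ to $0$, and moves from $0$ to either state with probability $1/2$. Then $V_Y(k)=4\operatorname{Cov}(Y_0,Y_k)^2$ decays geometrically. The series $X_t=Y_{t+1}-Y_t$ labels the three possible pairs $10,00,01$ by $-1,0,1$, so it is an irreducible aperiodic chain. Moreover,
$$
|X_t-X'_t|=|Y_t-Y'_t|+|Y_{t+1}-Y'_{t+1}|,
$$
and (12) gives $f_X(\pi)=0$.

For Proposition 4.2, let $X_t=e^{i(\Theta+t\alpha)}\in\mathbb C\cong\mathbb R^2$, with $\Theta$ uniform and $\alpha/\pi$ irrational. The distance $|X_t-X'_t|$ does not depend on $t$, and $d^{(1)}$ is constant on the unit circle. Hence $V(k)=V(0)>0$ for all $k$.

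For Proposition 4.3, let $(\epsilon_t)$ be i.i.d. uniform on $\{0,1\}$. Let $(m_k)_{k\in\mathbb Z}$ be the probability weights proportional to $\{\sin(bk/4)/(bk/4)\}^2$, with the ratio read as $1$ at $k=0$, and put $w_k=m_k^2$. The function $\sum_kw_ke^{ik\zeta}$ is proportional to the fourfold convolution of the indicator of $[-b/4,b/4]$. It is therefore supported in $[-b,b]$ and positive at $0$.

For part (i), put $c_k=\sum_{j<k}m_j$. Let $X_t$ be the distribution whose quantile function equals $c_k+m_k\epsilon_{t+k}$ on $(c_k,c_k+m_k)$. The 1-Wasserstein distance between $X_t$ and $X'_t$ is $\sum_kw_k|\epsilon_{t+k}-\epsilon'_{t+k}|$. Apply (12) with $Y=\epsilon$ and $f_Y=1/(8\pi)$.

For part (ii), let $\Omega=\{0,1\}^{\mathbb Z}$ and $g(\omega)=\sum_{j\ge1}3^{-j}\omega_{k_j}$, where $(k_j)=(0,1,-1,2,-2,\dots)$. The map $g$ is continuous and injective. Define
$$
d(\omega,\omega')=\sum_kw_k|g(T^k\omega)-g(T^k\omega')|.
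$$
This metric makes $\Omega$ compact. Each summand has negative type. The term $k=0$ has strong negative type, because the real line does (Lyons, 2013), and hence so does $d$. Take $X_t=T^t\epsilon$ and $Y_t=g(X_t)$. The variable $\xi^Y_t$ is within $O(9^{-m})$ of a function of the coordinates of $(\epsilon,\epsilon')$ within distance $m$ of $t$, so $V_Y$ decays geometrically. Distance covariances on the line are nonnegative, so $f_Y(0)\ge V_Y(0)/(2\pi)>0$. Now apply (12). ∎
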